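\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AC}{\mathsf{AC}}
\newcommand{\samp}{\mathsf{Samp}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\idc}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\slow}{\mathsf N}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
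\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\newcommand{\opt}{\mathrm{opt}}

\title{\Large Learning $\mathsf{AC}^0$ under Every $\mathsf{AC}^0$-Sampleable Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linial, Mansour, and Nisan (J.\ ACM 1993) showed that constant-depth circuits are learnable in quasipolynomial time under the uniform distribution. Recent work extends their theorem to high-temperature graphical models by proving that low-degree polynomials still approximate such circuits.

We give a different algorithm. It agnostically learns $\mathsf{AC}^0$ in quasipolynomial time under \emph{every} distribution generated by an $\mathsf{AC}^0$ sampler, given black-box access to the sampler. The distribution need not have a Markov property or decay of correlations, the sampler may be one-way, and polynomial approximation may require degree $\Omega(\sqrt n)$. It follows that every public-key scheme with encryption and decryption in $\mathsf{AC}^0$ can be broken in quasipolynomial time.

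The same algorithm learns $\mathsf{AC}^0$ under an unknown bounded-degree graphical model, at any temperature, in time polynomial in the number of slow modes of its Glauber dynamics. In particular, a log-Sobolev inequality gives a quasipolynomial-time learner, with no assumption on pinnings. The algorithm builds its features one layer at a time along Barrington's branching program, and compresses them spectrally after each layer.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Linial, Mansour and Nisan~\cite{LMN93} proved that constant-depth circuits can be learned in quasipolynomial time from uniformly random examples. Their learner fits a polynomial of polylogarithmic degree, and it also succeeds under product distributions~\cite{FJS91,BOW10}. Under arbitrary distributions, no quasipolynomial-time learner is known even at depth two. The question is how much dependence among the coordinates a learner can tolerate.

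Write $\AC(d,s)$ for the functions $f:\bits^n\to\bits$ computed by unbounded fan-in circuits of depth $d$ and size $s$. We study the agnostic form of the problem. The realizable form is the case $\opt=0$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\begin{center}\textbf{Learning $\AC(d,s)$ under a distribution $\mu$}\end{center}
\textbf{Input:} independent examples $(x,y)\in\bits^n\times\bits$ with $x\sim\mu$.

\smallskip
\textbf{Output:} a hypothesis $h$ with $\err(h)\le\opt+\eps$, where $\err(h)=\Pr[h(x)\ne y]$ and $\opt=\min_{f\in\AC(d,s)}\err(f)$.
\end{minipage}}
\end{center}

Chandrasekaran, Gaitonde, Moitra and Vasilyan~\cite{CGMV26a} approached this problem through \emph{sampler--inverter pairs}: a shallow circuit generates $\mu$ from independent seeds, and a low-degree map recovers a seed from a sample. They built such pairs for graphical models with strong spatial mixing and polynomial growth. Feng, Yang, Yu and Zhang~\cite{FYYZ26} removed the growth assumption by running a local sampler for Glauber dynamics both forward and backward. A later version of the first paper~\cite{CGMV26b} derives low-degree approximations from a Poincar\'e inequality that holds under every pinning. This covers nearly all Ising models that are known to mix rapidly.

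These results suggest a principle: $\AC^0$ should be learnable under any distribution with a simple enough sampling procedure. Each of them establishes the principle under a further hypothesis, either that the sampler can be inverted or that every conditional distribution also mixes. We show that neither hypothesis is needed if the learner constructs its own features in place of low-degree monomials.

\subsection{Our Results}

Throughout, circuit depths are constants, $s\ge n\ge2$, and $\eps\in(0,1/2]$. A \emph{sampler} is a map $\samp:\bits^m\to\bits^n$. It \emph{generates} the law of $\samp(\rho)$ for a uniform seed $\rho$. For $\kappa\ge1$ and $\delta\in[0,1]$, we say that $\nu$ is \emph{$(\kappa,\delta)$-dominated} by $\mu$ if
\[
\sum_x\max\{\nu(x)-\kappa\mu(x),0\}\le\delta .
\]
For $\kappa=1$ this says that the total variation distance is at most $\delta$. The case $\delta=0$ includes $\mu$ conditioned on any event of probability at least $1/\kappa$.

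\begin{theorem}[Learning under sampleable distributions]\label{thm:sampleable}
Fix $d,d'\ge1$. Let $\mu$ be generated by a sampler $\samp:\bits^m\to\bits^n$, with $m\le s$, each of whose output bits is in $\AC(d',s)$. There is an algorithm that, given black-box access to $\samp$ and examples with $x\sim\mu$, runs in time
\[
\exp\bigl(O(\log^{d+d'+2}(s)\,\log(s/\eps))\bigr)
\]
and with probability at least $0.9$ outputs $h$ with $\err(h)\le\opt+\eps$.

More generally, suppose that $x$ has an unknown law that is $(\kappa,\delta)$-dominated by $\mu$, where $\kappa$ is given. Then the algorithm achieves $\err(h)\le\opt+\eps+4\sqrt{\kappa\delta}$, with $\log(s\kappa/\eps)$ replacing $\log(s/\eps)$ in the running time.
\end{theorem}

The learner never sees the seeds behind its labeled examples, and it makes no membership queries. We know of no earlier quasipolynomial-time learner in this setting, even when each output bit of $\samp$ depends on a constant number of seed bits. Quasipolynomial time is necessary already for the uniform distribution, under a cryptographic assumption~\cite{Kha93}.

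Deleting output bits from a sampler leaves a sampler. Hidden variables therefore cost nothing, although they usually destroy the Markov property.

\begin{corollary}[Learning with hidden variables]\label{cor:hidden}
Polynomial-size $\AC^0$ circuits can be learned in time $\exp(\polylog(n/\eps))$ under the marginal, on any subset of the variables, of any of the following models on $n$ Boolean variables. The model is given to the learner.
\begin{enumerate}
\item[(a)] A Gibbs distribution with a good local sampler in the sense of~\cite{FYYZ26}, with constant parameters. Only the forward sampler is needed.
\item[(b)] A Bayesian network with a constant number of layers, in which each node either is a noisy OR of any number of parents or has $\polylog n$ parents and an arbitrary conditional law.
\item[(c)] The state after $\polylog n$ rounds, from a fixed start, of a dynamics on a graph of polynomial growth in which the vertices update independently given their own and their neighbors' previous spins.
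\end{enumerate}
\end{corollary}

The theorem also limits what constant-depth cryptography can achieve.

\begin{corollary}[Public-key encryption in $\AC^0$]\label{cor:pke}
Consider a public-key bit-encryption scheme with arbitrary key generation and decryption error $\gamma$. Suppose that, for every key pair, encryption and decryption are computed by circuits of depth $d$ and size $s$. Then an adversary holding the public key can recover a uniformly random plaintext from its ciphertext with probability at least $1-\gamma-\eps$, in time $\exp(\log^{O(d)}(s/\eps))$.
\end{corollary}

Neither of the two existing routes leads to Theorem~\ref{thm:sampleable}. Inverting the sampler is infeasible in general, since under standard assumptions there are one-way functions of constant locality~\cite{AIK06}. Polynomial approximation fails unconditionally. The next statement is a variant of known lower bounds~\cite{BOW10,FK15,BDF22}, and we include a short proof.

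\begin{proposition}[Failure of low-degree approximation]\label{prop:degree}
Let $n$ be a power of two. There is a distribution $\mu$ on $\bits^n$, generated by a sampler whose output bits each depend on $O(\log n)$ seed bits, such that $\Ex_\mu|p-\mathrm{OR}_n|\ge1/8$ for every polynomial $p$ of degree less than $\sqrt{n/13}$.
\end{proposition}

Our second theorem replaces the circuit by a Markov chain, and needs no knowledge of the distribution. Let $\cL$ be the Laplacian of the Glauber dynamics for $\mu$ in which every spin is updated at rate one. Let $\slow_\mu(E)$ be the number of eigenvalues of $\cL$ that are at most $E$. We call the corresponding eigenfunctions \emph{slow modes}. For the uniform distribution they are the parities of degree at most $E$.

\begin{theorem}[Learning under graphical models]\label{thm:glauber}
Fix $d\ge1$. There is a constant $C=C(d)$ with the following property. Let $\mu$ be any graphical model on $\bits^n$ of maximum degree at most $\Delta$, possibly with hard constraints, and suppose that
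\[
\slow_\mu\bigl(C\Delta^2\log^{d+2}(s)\log^2(s/\eps)\bigr)\le D .
\]
There is an algorithm that, given only $n,d,s,\eps,\Delta,D$ and examples with $x\sim\mu$, runs in time $\poly(D,s^d,n^\Delta,1/\eps)$ and with probability at least $0.9$ outputs $h$ with $\err(h)\le\opt+\eps$.
\end{theorem}

\begin{corollary}[Learning from mixing]\label{cor:mixing}
Let $\mu$ be an unknown graphical model of maximum degree $\polylog n$. Polynomial-size $\AC^0$ circuits can be learned under $\mu$ in time $\exp(\polylog(n/\eps))$ in each of the following cases.
\begin{enumerate}
\item[(a)] After time $\polylog n$, the $\chi^2$-divergence of the Glauber dynamics from $\mu$, averaged over a starting state $x\sim\mu$, is at most $2^{\polylog n}$.
\item[(b)] The distribution $\mu$ satisfies the log-Sobolev inequality with constant $\polylog n$, and its nonzero probabilities are at least $2^{-\poly(n)}$.
\item[(c)] The distribution $\mu$ is a mixture of $2^{\polylog n}$ distributions satisfying (a) or (b). The components need not be graphical models.
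\end{enumerate}
\end{corollary}

Case (b) contains the bounded-degree hard-core and Ising models with fixed parameters in their uniqueness regimes~\cite{CLV21}. It also contains models whose pinnings mix exponentially slowly (Remark~\ref{rem:pinning}). In case (c) the dynamics for $\mu$ itself may mix exponentially slowly, or be reducible.

Two limitations remain. First, Theorem~\ref{thm:sampleable} needs access to a sampler for some dominating distribution, and we do not know how to dispense with it. Second, our results do not subsume those of~\cite{CGMV26b}, which also cover dense Ising models and other concept classes.

\subsection{Related Work}

\paragraph{Learning under Gibbs distributions.}
Kanade and Mossel~\cite{KM15} proposed the slow modes of Glauber dynamics as a substitute for the Fourier basis. Their algorithm assumes that the spectrum has sharp drops, and that the learner is given a well-conditioned family of functions correlated with the slow modes. Theorem~\ref{thm:glauber} carries out their proposal for $\AC^0$ with neither assumption. Under the high-temperature hypotheses of~\cite{CGMV26b}, the Glauber spectrum is comparable to that of the cube, so $\slow_\mu(E)\le n^{O(E)}$. We use only an eigenvalue count of this kind.

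\paragraph{Local and shallow samplers.}
Local samplers for the hard-core and Ising models are now known throughout the uniqueness regime~\cite{LWYZ26}. Shallow circuits can also generate distributions with strong global dependence~\cite{Vio12}. Bogdanov et al.~\cite{BDF22} exhibit two sources generated by small decision trees that agree on all marginals of size $\Omega(\sqrt n)$ and yet are distinguished by OR. For disjunctions under symmetric distributions, Feldman and Kothari~\cite{FK15} get around the failure of polynomials with explicit non-polynomial features.

\paragraph{Origins of the techniques.}
We use Barrington's construction~\cite{Bar89} and the $L^1$ regression of~\cite{KKMS08}. Spectral outlier removal was applied to $\AC^0$ in~\cite{KSV25}. Alternately enlarging and trimming a subspace is familiar from identity testing of algebraic branching programs~\cite{RS05} and from algorithms for one-dimensional ground states~\cite{LVV15}. Selecting directions by the correlation of paired samples resembles spectral contrastive learning~\cite{HWGM21}. Our contribution is a trimming rule that preserves the intermediate states of all circuits at once, with errors that only add.

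\section{Technical Overview}

\subsection{What Remains without an Inverter}

Let $x=\samp(\rho)$. If $f\in\AC^0$, then $f\circ\samp\in\AC^0$, so $f\circ\samp$ lies within $L^2$ distance $\eta$ of the space $\mathcal U$ of seed polynomials of degree $\polylog(s/\eta)$. This space has quasipolynomial dimension $D$. Conditioning on $x$ shows that the $D$ functions
\[
x\mapsto\Ex[\chi_S(\rho)\mid\samp(\rho)=x],
\]
with $\chi_S$ ranging over the low-degree parities, approximately span every circuit. Good features therefore exist. But if the sampler is injective, computing these particular features means inverting it.

Something weaker is easy. Given any explicit space $\cV$ of functions of $x$, we can compute the orthogonal projection $\cW$ of $\mathcal U$ onto $\cV$, by regression on pairs $(\rho,\samp(\rho))$ that we generate ourselves. Then $\dim\cW\le D$, and every circuit $f$ satisfies
\begin{equation}\label{eq:overview}
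\dist(f,\cW)^2\le\dist(f,\cV)^2+\eta^2 .
\end{equation}
So any feature space can be compressed to dimension $D$ at almost no cost to any circuit.

\subsection{Extending and Compressing}

Consider first the conjunctions $x_{i_1}\cdots x_{i_t}$. Suppose that $\cW_{t-1}$ approximates all those of length $t-1$. Multiplication by $x_i$ is a contraction of $L^2(\mu)$, so $\cV_t=\sum_ix_i\cW_{t-1}$ approximates all those of length $t$ equally well. Compress $\cV_t$ to $\cW_t$ and repeat. By~\eqref{eq:overview}, the squared error after $t$ rounds is at most $t\eta^2$. The degree of the features can grow in every round, while their number stays below $nD$.

For deeper circuits, the natural induction multiplies two approximations. This fails, because a product of two small $L^2$ errors need not be small in $L^2$. We instead write the whole circuit as a permutation branching program. Each step reads one input bit exactly and permutes five states, so it is an \emph{isometry} of $L^2(\mu;\R^5)$. To apply~\eqref{eq:overview} in every round, we also need the intermediate states to be in $\AC^0$. In Barrington's construction they are, because each is determined by $O(\log s)$ subcircuits. The program has polynomial length, so an inverse-polynomial $\eta$ suffices.

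\subsection{Filters from Glauber Dynamics}

Compression does not require an explicit basis of $\mathcal U$. It is enough to estimate the quadratic form of an operator that nearly fixes every circuit and has few large eigenvalues. We call such an operator a \emph{filter}. For a graphical model, we prove that circuits are concentrated on the slow modes at every temperature. A suitable polynomial in the Glauber kernel is then a filter. Its quadratic form can be estimated from short runs started at the examples, so the algorithm never waits for the chain to mix.

\section{Preliminaries}

Logarithms are to base two unless written $\ln$, and hidden constants depend only on circuit depths. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the $L^2$ norm or the operator norm, and $\norm{\cdot}_F$ for the Frobenius norm. For vector-valued $u$, we put $\norm u^2=\Ex_\mu|u(x)|^2$. Eigenvalues are counted with multiplicity. Running times count real arithmetic operations, with symmetric eigendecomposition and semidefinite programming as polynomial-time primitives.

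\subsection{Circuits under Product Distributions}

Circuits have AND and OR gates over literals, and literals count toward the size. By De Morgan's laws, $\AC(d,s)$ is closed under negation. We use the following form of the theorem of Linial, Mansour and Nisan. It is due to Tal for the uniform distribution, and is extended to all product distributions in~\cite[Section~4]{FYYZ26}.

\begin{theorem}[\cite{Tal17,FYYZ26}]\label{thm:lmn}
For each $d$ there is a constant $c_d$ such that, under any product distribution and for any $\eta\in(0,1/2]$, every $f\in\AC(d,s)$ is within $L^2$ distance $\eta$ of a polynomial of degree at most
\[
k(d,s,\eta):=\lceil c_d\log^{d-1}(2s)\log(1/\eta)\rceil .
\]
\end{theorem}

\subsection{Graphical Models and Glauber Dynamics}

Let $G$ be a graph on $[n]$ of maximum degree at most $\Delta$, where $\Delta\ge1$, and let $\partial v$ be the set of neighbors of $v$. A \emph{graphical model} on $G$ is a distribution $\mu(x)\propto\prod_Aw_A(x_A)$ on $\bits^n$, where $A$ ranges over the cliques of $G$ and $w_A\ge0$.

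For any distribution $\mu$ on $\bits^n$, let $P_v$ be conditional expectation given all coordinates except $x_v$. This is the heat-bath kernel at $v$, and it is an orthogonal projection on $L^2(\mu)$. Put
\[
Q_v=I-P_v,\qquad \cL=\sum_vQ_v,\qquad P=I-\cL/n .
\]
The spectrum of $\cL$ lies in $[0,n]$. The kernel $P$ is one step of random-scan Glauber dynamics, and $e^{-t\cL}$ is the continuous-time dynamics. We say that $\mu$ satisfies the \emph{log-Sobolev inequality with constant $C_{\rm LS}$} if
$\Ex_\mu[g^2\ln(g^2/\norm g^2)]\le C_{\rm LS}\ip g{\cL g}$ for all $g\ne0$.

In a graphical model, the spins in an independent set of $G$ are conditionally independent given the remaining spins. In particular, $Q_u$ and $Q_v$ commute unless $u$ and $v$ are adjacent.

\section{Branching Programs with Shallow Prefixes}

For the rest of the paper, set
\[
L=4^{d\lceil\log s\rceil}\le(2s)^{2d},\qquad s_*=(2s)^{2d+2}.
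\]
The next lemma is Barrington's theorem~\cite{Bar89}, together with the observation that the intermediate states are shallow.

\begin{lemma}[Shallow prefixes]\label{lem:barrington}
For every $f\in\AC(d,s)$ there are indices $i_1,\dots,i_L\in[n]$ and $5\times5$ permutation matrices $M_{t,b}$, for $t\in[L]$ and $b\in\bits$, such that the vectors
\[
u_0(x)=e_1,\qquad u_t(x)=M_{t,x_{i_t}}u_{t-1}(x)
\]
have the following properties.
\begin{enumerate}
\item Some coordinate of $u_L$ equals $f$.
\item Every coordinate of every $u_t$ belongs to $\AC(d+2,s_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each gate by a balanced binary tree. The new circuit has fan-in two and height at most $j_*=d\lceil\log s\rceil$. Each of its nodes is a literal, a constant, or the AND or OR of some of the inputs of an original gate. So each node computes a function in $\AC(d,s)$.

An \emph{instruction} reads one input bit and selects one of two elements of the symmetric group $S_5$. A \emph{program} is a sequence of instructions $\sigma_1,\sigma_2,\dots$, and its \emph{prefix products} are $\pi_t=\sigma_t\cdots\sigma_1$. We claim that for every node $g$ of height at most $j$ and every $5$-cycle $\alpha$, there is a nonempty program of length at most $4^j$ such that
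\begin{itemize}
\item the full product is $\alpha^{g(x)}$;
\item each prefix product is determined by the values of some fixed set of at most $2j+1$ nodes.
\end{itemize}

For a literal or a constant, one instruction suffices. If the claim holds for $g$, then it holds for $1-g$: take the program for $(g,\alpha^{-1})$ and multiply its last instruction on the left by $\alpha$. This leaves the proper prefixes unchanged.

By De Morgan's laws it remains to treat $g=g_1\wedge g_2$. Barrington exhibits two $5$-cycles whose commutator is a $5$-cycle. By conjugation, we can therefore write $\alpha=\gamma^{-1}\beta^{-1}\gamma\beta$ with $5$-cycles $\beta,\gamma$. Concatenate the programs for
\[
(g_1,\beta),\quad(g_2,\gamma),\quad(g_1,\beta^{-1}),\quad(g_2,\gamma^{-1}).
\]
The full product is $\alpha^{g_1g_2}$. A prefix consists of some complete blocks, which are determined by $g_1$ and $g_2$, and a prefix of one more block, which is determined by $2j-1$ nodes. This proves the claim.

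Apply the claim to the output node, and pad the program to length $L=4^{j_*}$ with identity instructions. Put $u_t=e_{\pi_t(1)}$. Coordinate $\alpha(1)$ of $u_L$ equals $f$. Each coordinate of $u_t$ is a DNF with at most $2^{2j_*+1}=2L$ terms over at most $2j_*+1$ nodes and their negations. It therefore has depth at most $d+2$ and size at most $1+2L+2(2j_*+1)s\le5Ls\le s_*$.
\end{proof}

\section{Learning from a Filter}

This section isolates the property of $\mu$ that the learner uses.

\begin{definition}[Filter and estimator]\label{def:filter}
Let $\mathcal C$ be a class of functions. An \emph{$(\eta,D)$-filter} for $\mathcal C$ is a self-adjoint operator $K$ on $L^2(\mu)$, with $0\preceq K\preceq I$, such that
\begin{enumerate}
\item $\norm{g-Kg}\le\eta$ for every $g\in\mathcal C$;
\item at most $D$ eigenvalues of $K$ exceed $\eta^2$.
\end{enumerate}
A \emph{$B$-estimator} for $K$ is a random triple $(X,Y,\omega)$ such that $X$ and $Y$ each have law $\mu$, $|\omega|\le B$, and $\Ex[\omega\,g(X)g'(Y)]=\ip g{Kg'}$ for all $g,g'$. We always take $B,D\ge1$.
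\end{definition}

\begin{theorem}[Learning from a filter]\label{thm:master}
Let $\eta=\eps/(42\sqrt{\kappa L})$. Suppose that $\mu$ has an $(\eta,D)$-filter for $\AC(d+2,s_*)$ with a $B$-estimator. There is an algorithm that, given independent draws of the estimator and examples whose $x$-marginal is $(\kappa,\delta)$-dominated by $\mu$, runs in time $\poly(s^d,D,B,\kappa,1/\eps)$ and with probability at least $0.98$ outputs $h$ with
\[
\err(h)\le\opt+\eps+4\sqrt{\kappa\delta}.
\]
\end{theorem}

We first analyze a single compression, then construct the features, and finally fit the labels.

\subsection{Compressing a Subspace}

\begin{lemma}[Compression]\label{lem:compress}
Let $K$ be a self-adjoint operator on a finite-dimensional real Hilbert space, with $0\preceq K\preceq I$ and at most $D$ eigenvalues above $\eta^2$. Let $H$ be a self-adjoint operator on a subspace $\cV$ such that
\[
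|\ip v{Hv}-\ip v{Kv}|\le\eta^2\norm v^2\qquad\text{for all }v\in\cV .
\]
Let $\cW$ be the span of the eigenvectors of $H$ with eigenvalue above $2\eta^2$. Then $\dim\cW\le D$. Moreover, every $u$ with $\norm u\le1$ and $\norm{u-Ku}\le\eta$ satisfies
\[
\dist(u,\cW)^2\le\dist(u,\cV)^2+8\eta^2 .
\]
\end{lemma}

\begin{proof}
Every nonzero $w\in\cW$ has $\ip w{Kw}>\eta^2\norm w^2$, so $\dim\cW\le D$ by the min--max principle.

Let $v$ be the projection of $u$ onto $\cV\cap\cW^\perp$. Then $\dist(u,\cW)^2=\dist(u,\cV)^2+\norm v^2$. Since $K^2\preceq K$ and $\ip v{Hv}\le2\eta^2\norm v^2$, we have $\norm{Kv}^2\le\ip v{Kv}\le3\eta^2\norm v^2$. Hence
\[
\norm v^2=\ip vu=\ip v{u-Ku}+\ip{Kv}u\le(1+\sqrt3)\,\eta\norm v .
\]
The lemma follows because $(1+\sqrt3)^2<8$.
\end{proof}

\subsection{Constructing the Features}

The following procedure uses no labels. Put $R=D/\eta^2$. The ridge term in Step~2 keeps the matrices well conditioned, and Step~4 keeps the features bounded.

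\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: feature construction.} Start with the single feature $\phi_0\equiv1$. For $t=1,\dots,L$, do the following.
\begin{enumerate}
\item \emph{Extend.} Let $\psi(x)=\bigl(\idc[x_i=b]\,\phi_{t-1}(x)\bigr)_{i\in[n],\,b\in\bits}$.
\item \emph{Estimate.} Draw $N$ fresh triples $(X_j,Y_j,\omega_j)$, and set
\begin{align*}
\widehat\Gamma&=2\eta^2I+\frac1N\sum_j\psi(X_j)\psi(X_j)^\top,\\
\widehat A&=\frac1{2N}\sum_j\omega_j\bigl(\psi(X_j)\psi(Y_j)^\top+\psi(Y_j)\psi(X_j)^\top\bigr).
\end{align*}
\item \emph{Compress.} Let the columns of $U$ be an orthonormal basis for the eigenspaces of $\widehat H=\widehat\Gamma^{-1/2}\widehat A\,\widehat\Gamma^{-1/2}$ with eigenvalue above $2\eta^2$. Abort if there are more than $D$ columns. Set $\phi'(x)=U^\top\widehat\Gamma^{-1/2}\psi(x)$.
\item \emph{Truncate.} Set $\phi_t(x)=\phi'(x)\,\idc[\,|\phi'(x)|^2\le R\,]$.
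\end{enumerate}
Return $\phi=\phi_L$, represented by the $L$ matrices $U^\top\widehat\Gamma^{-1/2}$.
\end{minipage}}
\end{center}

\begin{lemma}[Features]\label{lem:features}
Let $\eta\in(0,1/2]$, and let $K$ be an $(\eta,D)$-filter for $\AC(d+2,s_*)$ with a $B$-estimator. For a suitable $N=\poly(n,L,D,B,1/\eta)$, with probability at least $0.99$ Algorithm~1 returns a map $\phi:\bits^n\to\R^{D'}$, with $D'\le D$, such that
\begin{enumerate}
\item $|\phi(x)|^2\le R$ for all $x\in\bits^n$, and $\Ex_\mu[\phi\phi^\top]\preceq I$;
\item for every $f\in\AC(d,s)$ there is a vector $c$ with $|c|\le1$ and $\norm{f-c\cdot\phi}\le7\eta\sqrt L$.
\end{enumerate}
Constructing and evaluating $\phi$ take time $\poly(n,L,D,B,1/\eta)$.
\end{lemma}

\begin{proof}
The time bound is immediate, since $\psi$ has at most $2nD$ coordinates in every round.

\paragraph{Estimation.}
Fix a round $t$ and condition on the earlier rounds. Let $\Gamma=\Ex_\mu[\psi\psi^\top]$, and let $A$ be the matrix with entries $\ip{\psi_a}{K\psi_{a'}}$. Every coordinate of $\psi$ is bounded by $\sqrt R$. By Hoeffding's inequality, for suitable $N$ every entry of both empirical averages in Step~2 is within $\eta^4/(2nD)$ of its mean, except with probability $1/(100L)$. Thus, with probability at least $0.99$, every round satisfies
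\begin{equation}\label{eq:good}
\eta^2I\preceq Z:=\widehat\Gamma-\Gamma\preceq3\eta^2I,\qquad\norm{\widehat A-A}\le\eta^4 .
\end{equation}
Assume this from now on. The event does not refer to any target circuit.

\paragraph{The geometry of one round.}
Let $q$ be the number of coordinates of $\psi$. We absorb the error $Z$ by enlarging the Hilbert space to $\cH=L^2(\mu)\oplus\R^q$. Define $\Psi:\R^q\to\cH$ by
\[
\Psi c=(c\cdot\psi,\ Z^{1/2}c).
\]
Then $\Psi^*\Psi=\Gamma+Z=\widehat\Gamma$. Hence $J=\Psi\widehat\Gamma^{-1/2}$ is an isometry from $\R^q$ onto the range $\cV$ of $\Psi$.

Let $\widetilde K=K\oplus0$. We have $J^*\widetilde KJ=\widehat\Gamma^{-1/2}A\widehat\Gamma^{-1/2}$, and~\eqref{eq:good} gives $\widehat\Gamma\succeq\eta^2I$. Therefore $\norm{\widehat H-J^*\widetilde KJ}\le\eta^2$. So Lemma~\ref{lem:compress} applies to $\widetilde K$ and $H=J\widehat HJ^*$, and its subspace $\cW$ is the range of the isometry $JU$. In particular, the algorithm does not abort.

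The $L^2(\mu)$-component of $JUc$ is $c\cdot\phi'$. Thus $\norm{c\cdot\phi'}\le|c|$ for every $c$, and so
\[
\Ex_\mu[\phi_t\phi_t^\top]\preceq\Ex_\mu[\phi'\phi'^\top]\preceq I .
\]
Together with Step~4, this proves the first item. It also gives $\Ex_\mu|\phi'|^2\le D$, so Markov's inequality yields
\begin{equation}\label{eq:truncate}
\Pr_{x\sim\mu}\bigl[\,|\phi'(x)|^2>R\,\bigr]\le\eta^2 .
\end{equation}

\paragraph{Following a program.}
Fix $f\in\AC(d,s)$, and take $u_0,\dots,u_L$ from Lemma~\ref{lem:barrington}. Note that $|u_t(x)|=1$ for all $t$ and $x$. We prove by induction that there are matrices $C_t$, each with five rows, such that
\begin{equation}\label{eq:invariant}
\norm{C_t}_F\le1,\qquad\norm{u_t-C_t\phi_t}^2\le47\,t\,\eta^2 .
\end{equation}
For $t=0$ take $C_0=e_1$. Now let $t\ge1$, and write $\theta=\norm{u_{t-1}-C_{t-1}\phi_{t-1}}^2$.

Let $C'$ have the block $M_{t,b}C_{t-1}$ in position $(i_t,b)$ for $b=0,1$, and zeros elsewhere. Then $\norm{C'}_F^2\le2$ and
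\[
u_t(x)-C'\psi(x)=M_{t,x_{i_t}}\bigl(u_{t-1}(x)-C_{t-1}\phi_{t-1}(x)\bigr).
\]
Permutation matrices preserve length, so $\norm{u_t-C'\psi}^2=\theta$.

For $a\in[5]$, let $\tilde u_a=(u_{t,a},0)\in\cH$. Comparing $\tilde u_a$ with the image under $\Psi$ of row $a$ of $C'$ gives
\[
\sum_a\dist(\tilde u_a,\cV)^2\le\theta+\norm Z\,\norm{C'}_F^2\le\theta+6\eta^2 .
\]
Each $u_{t,a}$ is in $\AC(d+2,s_*)$, so $\norm{\tilde u_a}\le1$ and $\norm{\tilde u_a-\widetilde K\tilde u_a}\le\eta$. Applying Lemma~\ref{lem:compress} to these five vectors, we get
\[
\sum_a\dist(\tilde u_a,\cW)^2\le\theta+46\eta^2 .
\]
Write the projection of $\tilde u_a$ onto $\cW$ as $JUc_a$, and let $C_t$ have rows $c_a$. Then $\norm{C_t}_F^2\le\sum_a\norm{u_{t,a}}^2=1$. Keeping only the $L^2(\mu)$-components gives $\norm{u_t-C_t\phi'}^2\le\theta+46\eta^2$.

Truncation changes the approximation only on the event in~\eqref{eq:truncate}. There the new squared error is $|u_t(x)|^2=1$. So truncation adds at most $\eta^2$, and~\eqref{eq:invariant} follows. The row of $C_L$ corresponding to $f$ proves the second item.
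\end{proof}

\subsection{Regression with Outliers}

When $\delta=0$, ordinary $L^1$ regression~\cite{KKMS08} on the features completes the proof. For $\delta>0$ we first downweight outliers.

\begin{lemma}[Regression]\label{lem:regression}
Let $\xi\in(0,1/2]$, and let $\phi$ satisfy the first item of Lemma~\ref{lem:features}. Let $f$ be a Boolean function with $\norm{f-c^\star\cdot\phi}\le\xi/\sqrt\kappa$ for some $|c^\star|\le1$. Given $\poly(D,R,\kappa,1/\xi)$ examples whose $x$-marginal $\nu$ is $(\kappa,\delta)$-dominated by $\mu$, a polynomial-time algorithm that knows neither $f$ nor $c^\star$ finds, with probability at least $0.99$, a hypothesis $h$ with
\[
\err(h)\le\err(f)+6\xi+4\sqrt{\kappa\delta}.
\]
\end{lemma}

\begin{proof}
Given examples $(x_j,y_j)_{j\le N}$, the algorithm performs three steps.
\begin{enumerate}
\item Maximize $\sum_jw_j$ over $w\in[0,1]^N$ subject to $\frac1N\sum_jw_j\phi(x_j)\phi(x_j)^\top\preceq2\kappa I$.
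\item Choose $c$ to minimize $F(c)=\frac1N\sum_jw_j|c\cdot\phi(x_j)-y_j|$.
\item Output $h(x)=\idc[c\cdot\phi(x)\ge\tau]$, where $\tau$ minimizes the empirical error.
\end{enumerate}

For the analysis, independently mark each example $(x,y)$ as \emph{good} with probability $\min\{1,\kappa\mu(x)/\nu(x)\}$, and as \emph{bad} otherwise. An example is bad with probability at most $\delta$. It is good and has input $x$ with probability at most $\kappa\mu(x)$. Hence
\[
\Ex[\idc_{\rm good}\,\phi\phi^\top]\preceq\kappa I,\qquad
\Ex\bigl[\idc_{\rm good}\,|c^\star\cdot\phi(x)-y|\bigr]\le\err(f)+\xi ,
\]
where the second bound uses the triangle inequality and Cauchy--Schwarz.

Put $\delta'=\delta+\xi^2/\kappa$. Halfspaces in the features have VC dimension at most $D+1$. By Hoeffding's inequality and uniform convergence, for $N=\poly(D,R,\kappa,1/\xi)$ the following all hold with probability at least $0.99$.
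\begin{enumerate}
\item[(i)] At most $\delta'N$ examples are bad.
\item[(ii)] $\frac1N\sum_{j\text{ good}}\phi(x_j)\phi(x_j)^\top\preceq2\kappa I$.
\item[(iii)] $\frac1N\sum_{j\text{ good}}|c^\star\cdot\phi(x_j)-y_j|\le\err(f)+2\xi$.
\item[(iv)] Every halfspace in the features has empirical error within $\xi$ of its true error.
\end{enumerate}

By (ii), the indicator of the good examples is feasible in Step~1. So (i) gives $\frac1N\sum_j(1-w_j)\le\delta'$. By Cauchy--Schwarz and the constraint in Step~1, the bad examples contribute at most $\delta'+\sqrt{2\kappa\delta'}$ to $F(c^\star)$. With (iii), this yields
\[
F(c)\le F(c^\star)\le\err(f)+2\xi+\delta'+\sqrt{2\kappa\delta'} .
\]
A uniform threshold $\tau\in(0,1)$ misclassifies example $j$ with probability at most
\[
\min\{1,|c\cdot\phi(x_j)-y_j|\}\le w_j|c\cdot\phi(x_j)-y_j|+(1-w_j).
\]
So $h$ has empirical error at most $F(c)+\delta'$. By (iv),
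\[
\err(h)\le\err(f)+3\xi+2\delta'+\sqrt{2\kappa\delta'}\le\err(f)+6\xi+4\sqrt{\kappa\delta}.\qedhere
\]
\end{proof}

\subsection{Putting Things Together}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Run Algorithm~1, and then the algorithm of Lemma~\ref{lem:regression} with $\xi=\eps/6$. Our choice of $\eta$ gives $7\eta\sqrt L=\xi/\sqrt\kappa$. So Lemma~\ref{lem:features} supplies the hypothesis of Lemma~\ref{lem:regression} for a circuit $f$ attaining $\opt$. Each stage fails with probability at most $0.01$.
\end{proof}

\section{Applications}

It remains to construct filters. In each of the two settings we state the filter lemma, deduce the learning theorem, and then prove the lemma.

\subsection{Sampleable Distributions}

\begin{lemma}[Filter from a sampler]\label{lem:sampler-filter}
Let $\samp$ and $\mu$ be as in Theorem~\ref{thm:sampleable}, and let $\eta\in(0,1/2]$. Put $k=k(d+d'+2,\,s_*+2ns,\,\eta)$ and $D=(m+1)^k$. Then $\mu$ has an $(\eta,D)$-filter for $\AC(d+2,s_*)$. It has a $D$-estimator that can be drawn in time $\poly(n,D)$ with two calls to $\samp$.
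\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sampleable}]
Combine Lemma~\ref{lem:sampler-filter} with Theorem~\ref{thm:master}. There $\log(1/\eta)=O(\log(s\kappa/\eps))$. Since $m\le s$ and $\log s_*=O(\log s)$, we have $\log D=O(\log^{d+d'+2}(s)\log(s\kappa/\eps))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler-filter}]
The map $Jg=g\circ\samp$ is an isometry from $L^2(\mu)$ into $L^2$ of the uniform distribution on $\bits^m$. Let $\Pi$ be the orthogonal projection onto the seed polynomials of degree at most $k$, and set $K=J^*\Pi J$. Then $0\preceq K\preceq I$, and $K$ has rank at most $D$.

If $g\in\AC(d+2,s_*)$, then substituting a circuit for each literal shows that $Jg\in\AC(d+d'+2,\,s_*+2ns)$. Since $J^*J=I$, Theorem~\ref{thm:lmn} gives
\[
\norm{g-Kg}=\norm{J^*(I-\Pi)Jg}\le\eta .
\]
For the estimator, draw independent uniform seeds $\rho,\rho'$, and return
\[
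X=\samp(\rho),\qquad Y=\samp(\rho'),\qquad\omega=\sum_{|S|\le k}\chi_S(\rho)\chi_S(\rho'),
\]
where $\chi_S(\rho)=(-1)^{\sum_{i\in S}\rho_i}$. Then $|\omega|\le D$, and
\[
\Ex[\omega\,g(X)g'(Y)]=\sum_{|S|\le k}\ip{Jg}{\chi_S}\ip{\chi_S}{Jg'}=\ip g{Kg'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hidden}]
Put $\delta=(\eps/8)^2$. By Theorem~\ref{thm:sampleable} with $\kappa=1$ and accuracy $\eps/2$, it suffices to generate the model within total variation distance $\delta$ by a constant-depth sampler of size $\exp(\polylog(n/\eps))$. We then discard the hidden coordinates.

In each case we implement every elementary random choice with $O(\log(n/\delta))$ seed bits. The total rounding error is then at most $\delta/3$. Recall also that any function of $\polylog(n/\eps)$ bits has a DNF of the allowed size.

For (a), take $O(n\log(n/\delta))$ steps of the scan. By~\cite[Section~5.3]{FYYZ26}, the final state is independent of the initial state except with probability $\delta/3$, so its law is within $\delta/3$ of the Gibbs distribution. By~\cite[Section~5.4]{FYYZ26}, the final state is computed, except with probability $\delta/3$, by depth-two circuits of size $\poly(n/\delta)$ whose inputs are predicates of single random marks. Both results use only the forward sampler.

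For (b), each node is either an OR of ANDs of parents with independent coins, or a function of $\polylog(n/\eps)$ bits. Composing a constant number of layers gives the sampler.

For (c), each final spin depends only on the random choices made within distance $\polylog n$. By polynomial growth, these use $\polylog(n/\eps)$ seed bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pke}]
Fix a key pair. The adversary can evaluate the sampler $(b,\rho)\mapsto\mathsf{Enc}_{pk}(b;\rho)$, and can generate the examples $(\mathsf{Enc}_{pk}(b;\rho),b)$ itself. For these examples, $\opt$ is at most the decryption error of the key pair. Run the learner of Theorem~\ref{thm:sampleable} with accuracy $\eps/4$ a total of $O(\log(1/\eps))$ times, and select the best hypothesis on fresh examples. With probability at least $1-\eps/2$, its error is at most $\opt+\eps/2$. Apply it to the challenge ciphertext, and average over the keys.
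\end{proof}

\begin{remark}[Samplers with parity gates]
A quasipolynomial bound on the number of features for all $\mathbb F_2$-linear samplers would have a consequence in circuit complexity. Suppose that the inner product $\langle\rho,z\rangle\bmod2$ had polynomial-size $\AC^0$ circuits with a bottom layer of parity gates. Fixing $z$ in all possible ways would express all $2^m$ parities of $\rho$ as $\AC^0$ functions of the output of one linear sampler. These orthogonal functions cannot all be close to a space of quasipolynomial dimension. Such a bound would therefore rule out these circuits, which to our knowledge is an open problem~\cite{SV12,BDF22}.
\end{remark}

\subsection{Graphical Models with Few Slow Modes}

\begin{lemma}[Filter from Glauber dynamics]\label{lem:glauber-filter}
Let $\mu$ be a graphical model of maximum degree at most $\Delta$, and let $\eta\in(0,1/2]$. For some $E=O(\Delta^2\log^{d+2}(s)\log^2(1/\eta))$, there is an $(\eta,\slow_\mu(E))$-filter for $\AC(d+2,s_*)$ with a $(2/\eta)$-estimator. The estimator obtains $Y$ from $X\sim\mu$ by at most $n$ steps of $P$. The joint law of $\omega$ and the number of steps depends only on $n,d,s,\Delta,\eta$.
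\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:glauber}]
Combine Lemma~\ref{lem:glauber-filter} with Theorem~\ref{thm:master}, taking $\kappa=1$ and $\delta=0$. The algorithm needs $N_0=\poly(s^d,D,1/\eps)$ draws of the estimator, and fresh examples supply the starting states $X$. It remains to simulate $P$ without knowing $\mu$.

Let $p_v(x)$ be the conditional probability that $x_v=1$ given the other spins. It is a function of $x_{\partial v}$. Put $\gamma=1/(200nN_0)$. Let $\mathcal F_v$ be the class of functions that depend on at most $\Delta$ coordinates other than $v$ and take values in $\gamma\mathbb Z\cap[0,1]$. Every $p\in\mathcal F_v$ satisfies
\[
\Ex_\mu(x_v-p)^2=\Ex_\mu(x_v-p_v)^2+\norm{p-p_v}^2,
\]
and some $p\in\mathcal F_v$ has $\norm{p-p_v}\le\gamma$.

Choose $\hat p_v\in\mathcal F_v$ to minimize the empirical square loss on a separate sample. This takes time $\poly(n^\Delta,1/\gamma)$: enumerate the sets of coordinates, and optimize each table entry separately. Since $|\mathcal F_v|\le n^\Delta(1+1/\gamma)^{2^\Delta}$, a sample of size $\poly(n^\Delta,1/\gamma)$ makes all empirical losses accurate to within $\gamma^2$, for all $v$, with probability at least $0.99$. On that event, $\norm{\hat p_v-p_v}\le2\gamma$ for every $v$.

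Run the dynamics with $\hat p_v$ in place of $p_v$, and couple it optimally at each step with the true dynamics. The true state has law $\mu$ at every step. So the first disagreement occurs at a given step with probability at most $\max_v\Ex_\mu|\hat p_v-p_v|\le2\gamma$. All $N_0$ draws are therefore exact except with probability $2\gamma nN_0=0.01$. The total failure probability is at most $0.04$.
\end{proof}

To prove Lemma~\ref{lem:glauber-filter}, we show that circuits are concentrated on the slow modes. This needs no assumption on the interactions. The proof uses the fact that a local operator can change a local energy only slightly, as in~\cite{AKL16}.

\begin{lemma}[Circuits are slow at every temperature]\label{lem:slow}
For each $d$ there is a constant $C_d\ge1$ such that, for every graphical model of maximum degree at most $\Delta$, every $f\in\AC(d,s)$, and every integer $r\ge1$,
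\[
\norm{\cL^rf}\le\bigl(C_d\,\Delta^2\,r\log^ds\bigr)^r .
\]
\end{lemma}

\begin{proof}
Partition $[n]$ into $\Delta+1$ independent sets. For one such class $F$ and for $S\subseteq F$, put
\[
\Pi_S=\prod_{v\in S}Q_v\prod_{v\in F\setminus S}P_v .
\]
The factors commute, so the $\Pi_S$ are mutually orthogonal projections that sum to $I$. The operator $\cL_F=\sum_{v\in F}Q_v$ acts on the range of $\Pi_S$ as the scalar $|S|$. Write $\Pi^F_{\le j}=\sum_{|S|\le j}\Pi_S$ and $\Pi^F_{>j}=I-\Pi^F_{\le j}$.

Let $k=k(d,s,n^{-r})=O(r\log^ds)$. Given the spins outside $F$, the spins in $F$ have a product law, and $f$ restricts to a function in $\AC(d,s)$. The range of $\Pi^F_{\le k}$ contains every function of degree at most $k$ in $x_F$, with coefficients depending arbitrarily on the other spins. Applying Theorem~\ref{thm:lmn} under each conditioning gives
\begin{equation}\label{eq:class-tail}
\norm{\Pi^F_{>k}f}\le n^{-r}.
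\end{equation}

Next, let $v\in[n]$ and $S,S'\subseteq F$. Suppose that some $u\notin\partial v$ belongs to exactly one of $S$ and $S'$. Then $Q_u$ commutes with $Q_v$, and the ranges of $\Pi_S$ and $\Pi_{S'}$ lie in different eigenspaces of $Q_u$. Hence $\Pi_{S'}Q_v\Pi_S=0$. In particular, this holds whenever $|S'|>|S|+\Delta$.

So $\cL$ maps the range of $\Pi^F_{\le j}$ into the range of $\Pi^F_{\le j+\Delta}$, for every $j$. With~\eqref{eq:class-tail} and $\norm\cL\le n$, this yields
\[
\norm{\Pi^F_{>k+j\Delta}\,\cL^jf}=\norm{\Pi^F_{>k+j\Delta}\,\cL^j\,\Pi^F_{>k}f}\le n^{j-r}.
\]
For $0\le j<r$, split $\cL^jf$ at level $k+j\Delta$ in each class. Since $\cL=\sum_F\cL_F$ and $\norm{\cL_F}\le|F|$,
\[
\norm{\cL^{j+1}f}\le\sum_F\Bigl((k+j\Delta)\norm{\cL^jf}+|F|\,n^{j-r}\Bigr)\le(\Delta+1)(k+r\Delta)\norm{\cL^jf}+1 .
\]
As $\norm f\le1$, induction gives $\norm{\cL^rf}\le\bigl((\Delta+1)(k+r\Delta)+1\bigr)^r$.
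\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glauber-filter}]
Put
\[
r=\lceil\log(1/\eta)\rceil,\qquad\Lambda=C_{d+2}\Delta^2r\log^{d+2}s_*,\qquad\ell=\lfloor n/(2\Lambda)\rfloor,
\]
and define $K=I-(I-P^\ell)^r$. Since $0\preceq P\preceq I$, we have $0\preceq K\preceq I$.

For $\lambda\in[0,n]$ we have $0\le1-(1-\lambda/n)^\ell\le\lambda/(2\Lambda)$. By the spectral theorem and Lemma~\ref{lem:slow}, every $g\in\AC(d+2,s_*)$ satisfies
\[
\norm{g-Kg}\le(2\Lambda)^{-r}\norm{\cL^rg}\le2^{-r}\le\eta .
\]
On an eigenfunction of $\cL$ with eigenvalue $\lambda$, the eigenvalue of $K$ is at most
\[
r(1-\lambda/n)^\ell\le re^{-\lambda\ell/n}\le re^{1-\lambda/(2\Lambda)} .
\]
This exceeds $\eta^2$ only if $\lambda\le E:=2\Lambda\ln(er/\eta^2)$, which has the stated order.

Finally, $K=\sum_{j=1}^r(-1)^{j+1}\binom rjP^{j\ell}$. Choose $j\in[r]$ with probability $\binom rj/(2^r-1)$, run $j\ell\le n$ steps from $X\sim\mu$ to obtain $Y$, and set $\omega=(-1)^{j+1}(2^r-1)$. This is an estimator for $K$ with $|\omega|\le2/\eta$.
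\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixing}]
By Theorem~\ref{thm:glauber}, it suffices to show that $\slow_\mu(E)\le\exp((E+1)\polylog n)$ for all $E\ge0$.

For (a), let $h_x=e^{-T\cL}(\idc_x/\mu(x))$ be the density at time $T$ of the dynamics started at $x$. Its $\chi^2$-divergence from $\mu$ is $\norm{h_x}^2-1$. The functions $\idc_x/\sqrt{\mu(x)}$, for $x$ in the support of $\mu$, form an orthonormal basis. So
\begin{equation}\label{eq:trace}
e^{-2TE}\,\slow_\mu(E)\le\operatorname{tr}e^{-2T\cL}=\sum_x\mu(x)\norm{h_x}^2 .
\end{equation}

For (b), the log-Sobolev inequality implies that $e^{-T\cL}$ is a contraction from $L^p$ to $L^2$ for $p=1+e^{-4T/C_{\rm LS}}$; this is the dual form of~\cite[Theorem~3.5]{DS96}. Suppose that all nonzero probabilities are at least $\exp(-n^c)$, and take $T=\frac14cC_{\rm LS}\ln n$. Then $p-1=n^{-c}$, so $\norm{h_x}\le\mu(x)^{-(p-1)/p}\le e$. Now apply~\eqref{eq:trace}. Neither argument has used the Markov property.

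For (c), we argue as in the higher-order spectral gap bounds of~\cite{KLV24}. Write $\mu=\sum_ap_a\mu_a$ with $p_a>0$, and let $\cL_a$ be the Laplacian of $\mu_a$. We have
\[
\ip g{\cL g}_\mu=\sum_v\min_{g_v}\Ex_\mu(g-g_v)^2,
\]
where $g_v$ ranges over the functions that do not depend on $x_v$. Hence $\ip g{\cL g}_\mu\ge\sum_ap_a\ip g{\cL_ag}_{\mu_a}$.

Require $g$ to be orthogonal, in each $L^2(\mu_a)$, to the eigenfunctions of $\cL_a$ with eigenvalue at most $E$. These are $\sum_a\slow_{\mu_a}(E)$ linear conditions. Every nonzero $g$ satisfying them has $\ip g{\cL g}_\mu>E\norm g_\mu^2$. Therefore $\slow_\mu(E)\le\sum_a\slow_{\mu_a}(E)$.
\end{proof}

\begin{remark}[Pinnings may be slow]\label{rem:pinning}
Place spins $x_u$ on the vertices and $z_{uv}$ on the edges of a bounded-degree expander. Give each edge weight $e^\beta$ if $z_{uv}=x_u\oplus x_v$, and weight $1$ otherwise. The variables $x_u$ and $z_{uv}\oplus x_u\oplus x_v$ are independent, and flipping one of them flips only $O(1)$ nearby spins. Comparing Dirichlet forms gives a log-Sobolev constant $O(1)$ for every fixed $\beta$. Pinning $z\equiv0$, however, leaves the ferromagnetic Ising model on the expander, whose spectral gap is exponentially small for large $\beta$.
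\end{remark}

\subsection{A Sampleable Distribution without Low-Degree Approximation}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
We use the following bound from~\cite{NS94}. If a real polynomial $q$ has $b_1\le q(j)\le b_2$ for $j=0,\dots,n$, and $|q'(z)|\ge c$ for some $z\in[0,n]$, then $\deg q\ge\sqrt{cn/(c+b_2-b_1)}$.

Let $F(j)=1-(1-j/n)^n$, and suppose that $|q(j)-F(j)|\le1/4$ for $j=0,\dots,n$. Then $q(j)\in[-1/4,5/4]$ and $q(1)-q(0)\ge1/2-1/e>1/8$. Hence $\deg q\ge\sqrt{n/13}$. By linear programming duality, there is a probability vector $w$ on $\{0,\dots,n\}$ such that
\[
\sum_jw_j|q(j)-F(j)|\ge1/4\qquad\text{whenever }\deg q<\sqrt{n/13}.
\]
Round each $w_j/2$ up to a multiple of $1/(4n)$. The total is at most $1$; add the remainder to $j=0$. This gives a probability vector $w'\ge w/2$ that can be sampled exactly with $\log(4n)$ bits.

The sampler draws $j\sim w'$, and then independently sets each $x_i=1$ with probability $j/n$, using $\log n$ further bits per coordinate. Given $j$, the mean of $\mathrm{OR}_n$ is $F(j)$, and the mean of $p$ is a polynomial $q(j)$ of degree at most $\deg p$. By Jensen's inequality,
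\[
\Ex_\mu|p-\mathrm{OR}_n|\ge\sum_jw'_j|q(j)-F(j)|\ge1/8.\qedhere
\]
\end{proof}

\end{document}
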